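\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\Large\textbf{Privacy-Preserving Non-Convex Stochastic Optimization\\ at the Empirical Rate}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Models trained on sensitive records should protect those records and also perform well on new ones. In smooth non-convex optimization, the second requirement has so far made the first more expensive. With $n$ records in dimension $d$, an $(\epsilon,\delta)$-differentially private algorithm can reduce the gradient norm of the empirical risk to $\tilde O((\sqrt d/n\epsilon)^{2/3})$, whereas the corresponding bound for the population risk is $\tilde O(n^{-1/3}+(\sqrt d/n\epsilon)^{1/2})$. We close this gap with a polynomial-time algorithm whose population rate is $\tilde O(n^{-1/3}+(\sqrt d/n\epsilon)^{2/3})$. The algorithm reuses one sample in every iteration and corrects the resulting overfitting by reweighting. The weights are fitted by objective perturbation to match a low-dimensional sketch of a small fresh batch. More generally, the method answers $T$ adaptive vector mean queries to population accuracy $\tau$ with $\tilde O(T/\tau^2+\sqrt{Td}/(\tau\epsilon))$ records, and the second term of this bound is optimal up to logarithmic factors.
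\end{abstract}

\section{Introduction}\label{sec:intro}

Non-convex models are routinely fitted to medical histories, purchase logs and private messages. A fitted model can disclose whether a given person contributed to its training set \citep{shokri}, and differential privacy (DP) \citep{dmns} has become the standard protection against such disclosure. Since global minimization is generally intractable, private training methods are commonly compared by the norm of the gradient at the point they return.

This gradient can be taken with respect to the empirical risk or the population risk. The population risk is the one that describes future users, but its guarantees have been weaker. For Lipschitz and smooth losses, \citet{arora} obtained the rates
\begin{equation}\label{eq:old}
\tilde O\Big(\Big(\frac{\sqrt d}{n\epsilon}\Big)^{2/3}\Big)\ \ \text{(empirical)},
\qquad
\tilde O\Big(\frac1{n^{1/3}}+\Big(\frac{\sqrt d}{n\epsilon}\Big)^{1/2}\Big)\ \ \text{(population)}.
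\end{equation}
The recent work of \citet{xu} still lists these as the best known rates. Convex problems show no such gap, since their population rate is the sum of the non-private rate and the private empirical rate \citep{bftt,arora}. This paper asks whether the exponent $2/3$ can also be attained for a non-convex population risk.

The difficulty is that privacy and statistical validity favor opposite uses of the data. Suppose a method needs $T$ gradients, each to accuracy $\tau$. Privacy is cheapest when every record is used every time, because the cost of composition grows like $\sqrt T$. However, the iterates then depend on the sample, and the empirical gradients become biased. Privacy itself bounds this bias by $O(\epsilon)$, which is of no help when $\epsilon\gg\tau$. A fresh batch for each gradient removes the bias, but every batch must then be large enough to absorb $d$-dimensional noise. The privacy cost grows like $T$, and this is the source of the exponent $1/2$.

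We resolve this conflict by allowing the sample to be overfitted and then repairing it. Even with $\epsilon=1$, privacy ensures that the reused sample under-represents no part of the population by more than a constant factor. The population gradient is therefore close to a weighted average of the sample gradients with \emph{bounded} weights. Suitable weights can be identified from a random sketch of dimension $\tilde O(\tau^{-2})$. Fresh records are needed only to estimate this sketch, and the cost of the ambient dimension falls on the reused sample.

\subsection{Our Contributions}

\noindent\textbf{Methodological Contributions:}
We introduce \texttt{CalMean}, a private mechanism for adaptively chosen vector mean queries. Its first subroutine, \texttt{PrivateSketch}, estimates a random projection of the population mean from a fresh batch. Its second subroutine, \texttt{PrivateReweight}, uses objective perturbation to calibrate the reused sample to that projection and releases the weighted mean. Table~\ref{tab:compare} compares the mechanism with the two standard strategies. Our optimization algorithm, \texttt{DPCal}, runs variance-reduced gradient descent on its answers.

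\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Strategy & $T$ queries, accuracy $\tau$ & $\alpha$-stationary point\\
\hline
A fresh batch per query & $T/\tau^2+T\sqrt d/(\tau\epsilon)$ & $1/\alpha^3+\sqrt d/(\alpha^2\epsilon)$\\
Reuse at privacy level $\min\{\epsilon,\tau\}$ & $\sqrt{Td}/\tau^2+\sqrt{Td}/(\tau\epsilon)$ & $\sqrt d/\alpha^{5/2}+\sqrt d/(\alpha^{3/2}\epsilon)$\\
This paper & $T/\tau^2+\sqrt{Td}/(\tau\epsilon)$ & $1/\alpha^3+\sqrt d/(\alpha^{3/2}\epsilon)$\\
\hline
\end{tabular}
\caption{Sufficient sample sizes for population guarantees, up to logarithmic factors.}
\label{tab:compare}
\end{table}

\noindent\textbf{Theoretical Contributions:}
We prove that \texttt{DPCal} is $(\epsilon,\delta)$-DP and that, with high probability, the population gradient at its output has norm
\[
\tilde O\Big(\frac1{n^{1/3}}+\Big(\frac{\sqrt d}{n\epsilon}\Big)^{2/3}\Big).
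\]
This holds for every $d$ and every $\epsilon\le1$, under the assumptions behind \eqref{eq:old}. The usual non-private rate $n^{-1/3}$ is now retained for $d\le n\epsilon^2$, whereas \eqref{eq:old} requires $d\le n^{2/3}\epsilon^2$. For example, when $d=n$ and $\epsilon=1$, the rate improves from $n^{-1/4}$ to $n^{-1/3}$. With an exponential-time warm start, we also match the empirical privacy term $d^{2/3}/(n\epsilon)$ of \citet{lowy}.

The privacy term of \texttt{CalMean} is optimal for answering queries. We do not prove that $2/3$ is the optimal exponent for stationarity; see Remark~\ref{rem:scope}.

\subsection{Related Literature}

Three lines of research are closest to our work.

\medskip\noindent\textbf{Private Non-Convex Optimization:}
The empirical exponent $2/3$ is due to \citet{arora} and \citet{tran}. \citet{zhou} controlled population gradients through the generalization property of DP, while the population bound in \eqref{eq:old} comes from a single pass over the data. \citet{liutalwar} reached the same population rate for second-order stationary points, and \citet{xu} reached it for minimax problems. \citet{lowy} improved the rates in low dimension through warm starts. The outer loop of our algorithm is not new. It is the SPIDER estimator \citep{fang} arranged on a binary tree, as in \citet{asi} and \citet{arora}. Our contribution is the way each node of the tree is estimated.

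\medskip\noindent\textbf{Adaptive Data Analysis:}
\citet{dfhprr} and \citet{bnsssu} showed that a private mechanism that is accurate on the sample is also accurate on the population, up to an additive $O(\epsilon)$. Multiplicative forms of this principle appear in \citet{feldmansteinke}. We use only a weak multiplicative form. Our answers need not be close to the unweighted sample means, which allows their error to be far below $\epsilon$.

\medskip\noindent\textbf{Calibration and Sketching:}
Adjusting bounded weights so that a sample reproduces known totals is the calibration method of survey sampling \citep{deville}. We fit the weights by objective perturbation \citep{cms,kst}. Privatizing a random projection and lifting it back appears in \citet{kj} and \citet{nikolov}, and rests on the geometry of random sections \citep{gordon}. Those works lift onto a public set of small Gaussian width. No such public set exists in our problem. We lift onto the set of reweighted means of a private sample, and must show that this set stays close to the target under adaptive reuse.

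\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $u_+=\max\{u,0\}$. The map $\clip_r$ is the projection onto the centered ball of radius $r$. For a random variable $X$, let $\|X\|_{L^r}=(\E|X|^r)^{1/r}$. The notation $\tilde O(\cdot)$ hides factors polylogarithmic in the problem parameters, including $1/\delta$. Throughout, $\epsilon\in(0,1]$ and $\delta\in(0,1)$.

\section{Problem Setting}\label{sec:setting}

We first describe the optimization problem and the query problem to which it reduces. We then state the privacy requirement and the one consequence of it that our accuracy analysis needs.

\subsection{Stationary Points and Adaptive Mean Queries}

Let $P$ be an unknown distribution on a space $\mathcal Z$, and let $f(x;z)$ be a loss that is differentiable in $x\in\R^d$. The population risk is $F(x)=\E_{z\sim P}f(x;z)$, and $x$ is \emph{$\alpha$-stationary} if $\|\nabla F(x)\|\le\alpha$.

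We observe $2n$ independent records from $P$, divided into a \emph{main sample} $S=(z_1,\dots,z_n)$ and a \emph{reserve} $S^\circ=(z^\circ_1,\dots,z^\circ_n)$. The factor two does not affect any rate. For a function $h$ on $\mathcal Z$, which may itself be random, we write
\[
Ph=\int h(z)\,P(dz),\qquad P_nh=\frac1n\sum_{i=1}^n h(z_i).
\]

In the query problem, an analyst interacts with a mechanism in rounds $t=0,\dots,T-1$. In round $t$ the analyst chooses a measurable $q_t:\mathcal Z\to\R^d$ with $\sup_z\|q_t(z)\|\le1$, using the earlier answers and its own coins. The mechanism returns an estimate $a_t$ of $Pq_t$. Tolerances $\tau_t\in(0,1]$ are fixed in advance, and the goal is $\|a_t-Pq_t\|=O(\tau_t)$ in every round. An analyst who stops early is regarded as asking the zero query thereafter.

\subsection{Differential Privacy}

\begin{definition}[\citealp{dmns}]
Two datasets are neighbors if they differ in one record. An algorithm $M$ is $(\epsilon,\delta)$-DP if $\Pr(M(D)\in E)\le e^\epsilon\Pr(M(D')\in E)+\delta$ for all neighbors $D,D'$ and all events $E$.
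\end{definition}

For an interactive mechanism, the output is the whole transcript, including the analyst's coins, and the inequality must hold for every analyst. Privacy is required for all datasets and covers both $S$ and $S^\circ$. We say that an algorithm is DP \emph{in $S$}, or \emph{in $S^\circ$}, if the inequality holds when the changed record lies in that part.

\begin{lemma}[Multiplicative generalization]\label{lem:gen}
Suppose that an algorithm is $(\epsilon,\delta')$-DP in $S$ and outputs a function $h:\mathcal Z\to[0,2]$. If all records are drawn independently from $P$, then $\E[Ph]\le3\,\E[P_nh]+2\delta'$.
\end{lemma}

This lemma is standard. The factor $3$ is far too large for estimating a mean directly, but it is sufficient to bound the weights that repair the estimate.

\section{Methodology}\label{sec:method}

This section presents \texttt{DPCal} (Algorithm~\ref{alg:main}) and the subroutines \texttt{PrivateSketch} (Algorithm~\ref{alg:sketch}) and \texttt{PrivateReweight} (Algorithm~\ref{alg:reweight}). Given the tolerances, define
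\begin{equation}\label{eq:params}
A=\sum_{t=0}^{T-1}\tau_t^{-2},\qquad
\ell=\log\frac{60A^2}{\delta},\qquad
p_t=\frac{\tau_t^{-2}}{A},\qquad
m_t=\Big\lceil\frac{32\ell}{\tau_t^2}\Big\rceil .
\end{equation}
Note that $A\ge T$ and $\ell\ge4$. Every $k$-dimensional noise vector in round $t$ is drawn independently from
\[
\mathcal N_t(k)=N\Big(0,\frac{\tau_t^2}{4k\ell}I_k\Big).
\]
Our guarantees hold under the single sample size condition
\begin{equation}\label{eq:n}
n\ \ge\ 200\,\ell^{3/2}\Big(A+\frac{\sqrt{dA}}{\epsilon}\Big).
\end{equation}

The mechanism \texttt{CalMean} begins by assigning each reserve index, independently and secretly, to one of the batches $B_0,\dots,B_{T-1}$. Batch $B_t$ is chosen with probability $p_t$. In round $t$, the mechanism computes $(y_t,s_t)=\texttt{PrivateSketch}(t,q_t)$ and answers
\[
a_t=\begin{cases}
s_t,& d\le m_t,\\
\texttt{PrivateReweight}(t,q_t,y_t,s_t),& d>m_t.
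\end{cases}
\]

\subsection{Main Algorithm: \texttt{DPCal}}

The algorithm takes a Lipschitz constant $L$, a smoothness constant $H$, a bound $\Delta$ on the initial suboptimality, and a target $\alpha\in(0,L]$. It sets
\[
T=\Big\lceil\frac{11\Delta H}{\alpha^2}\Big\rceil,\qquad
J=\Big\lceil\log_2\frac L\alpha\Big\rceil,\qquad
\eta=\frac{\alpha}{4H}.
\]
Round $t$ is an \emph{anchor} if $2^J$ divides $t$, and its scale is then $R_t=L$. For any other round, let $2^j$ be the largest power of two dividing $t$. Its \emph{parent} is $\pi(t)=t-2^j$ and its scale is $R_t=2^j\alpha/4$. The tolerances are
\begin{equation}\label{eq:tol}
\tau_t=\frac{\alpha}{100(J+1)R_t}\le1 .
\end{equation}

\begin{algorithm}[htb]
\caption{Main Algorithm: \texttt{DPCal}}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} samples $S$ and $S^\circ$, initial point $x_0$, parameters $L,H,\Delta,\alpha,\delta$
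\STATE Start \texttt{CalMean} with the tolerances \eqref{eq:tol}
\FOR{$t=0,\dots,T-1$}
\IF{$t$ is an anchor}
\STATE Ask $q_t(z)=\clip_1(\nabla f(x_t;z)/R_t)$ and set $g_t=R_ta_t$
\ELSE
\STATE Ask $q_t(z)=\clip_1\big((\nabla f(x_t;z)-\nabla f(x_{\pi(t)};z))/R_t\big)$ and set $g_t=g_{\pi(t)}+R_ta_t$
\ENDIF
\STATE If $\|g_t\|\le3\alpha/4$, \textbf{return} $x_t$. Otherwise set $x_{t+1}=x_t-\eta g_t/\|g_t\|$
\ENDFOR
\STATE \textbf{return} $x_0$
\end{algorithmic}
\end{algorithm}

Most rounds estimate a difference of gradients at nearby points, which has a small scale and needs only a coarse tolerance. The tree makes each $g_t$ a sum of at most $J+1$ scaled answers. This matters because the answers of \texttt{CalMean} are biased, so their errors need not cancel.

\subsection{Intuitive Overview of the Calibration Strategy}

Fix a round with query $q$ and tolerance $\tau$, and consider the set of reweighted means
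\[
\mathcal W=\Big\{\frac1n\sum_{i=1}^nw_iq(z_i):\ w\in[0,3]^n\Big\}.
\]
The method relies on three properties of this set.

First, $\mathcal W$ nearly contains $Pq$. Its support function in direction $u$ is $3P_n\ip uq_+$. A direction that separated $Pq$ from $\mathcal W$ would give $P\ip uq_+>3P_n\ip uq_+$, and Lemma~\ref{lem:gen} prevents a private algorithm from finding such a direction.

Second, $\mathcal W$ is thin. It lies in an ellipsoid whose squared semi-axes sum to at most $9$, so only $O(\tau^{-2})$ of these axes are longer than $\tau$. A random sketch of about that dimension determines any point of $\mathcal W$ up to $O(\tau)$, however large $d$ is.

Third, the required point of $\mathcal W$ is cheap to release. Its weights can be chosen so that $w_i$ depends only on $z_i$ and on one privately computed vector, as in the billboard model of \citet{hsu}. Given that vector, the weighted mean has sensitivity $O(1/n)$, just like the unweighted mean.

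\subsection{Design and Analysis of Privacy Algorithms}

In the analysis, the transcript includes the intermediate quantities $\Pi_t$, $s_t$ and $\lambda_t$ defined below, in addition to the answers. It excludes the batches and the noise vectors.

\subsubsection{Private Sketch via Random Allocation}

\begin{algorithm}[htb]
\caption{\texttt{PrivateSketch}}\label{alg:sketch}
\begin{algorithmic}[1]
\STATE \textbf{Input:} round $t$, query $q_t$
\STATE If $d\le m_t$, set $\Pi_t=I_d$. Otherwise draw $\Pi_t\in\R^{m_t\times d}$ with independent $N(0,1/m_t)$ entries
\STATE Define $y_t(z)=\clip_2(\Pi_tq_t(z))$ and draw $\xi_t\sim\mathcal N_t(\min\{d,m_t\})$
\STATE \textbf{Output:} the function $y_t$ and the vector $s_t=\frac1{np_t}\sum_{i\in B_t}y_t(z_i^\circ)+\xi_t$
\end{algorithmic}
\end{algorithm}

The matrix $\Pi_t$ is drawn after $q_t$ has been chosen, so the analyst cannot hide an error in its kernel. When $\epsilon$ is small, the noise $\xi_t$ need not protect a record at level $\epsilon$ if its batch is known. The remaining protection comes from the secrecy of the batches. This type of amplification was studied by \citet{balle} and \citet{feldmanshenfeld}, and we give a direct proof for unequal batch sizes.

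\begin{theorem}\label{thm:reserve}
Under \eqref{eq:n}, the transcript of \texttt{CalMean} is $(\epsilon,e^{-\ell})$-DP in $S^\circ$.
\end{theorem}

\subsubsection{Private Reweighting via Objective Perturbation}

We use the logistic weight function $\phi(u)=3/(1+e^{-u})$, which satisfies $0<\phi<3$ and $0<\phi'\le3/4$.

\begin{algorithm}[htb]
\caption{\texttt{PrivateReweight}}\label{alg:reweight}
\begin{algorithmic}[1]
\STATE \textbf{Input:} round $t$, query $q_t$, sketched query $y_t$, estimate $s_t$
\STATE Draw $b_t\sim\mathcal N_t(m_t)$, and let $\lambda_t$ denote the minimizer over $\R^{m_t}$ of
\[
\frac3n\sum_{i=1}^n\log\big(1+e^{\ip{\lambda}{y_t(z_i)}}\big)+\frac{\tau_t^2}{2}\|\lambda\|^2-\ip{s_t+b_t}{\lambda}
\]
\STATE Use a deterministic solver to find $\tilde\lambda_t$ with $\|\tilde\lambda_t-\lambda_t\|\le1/n$
\STATE Draw $\zeta_t\sim\mathcal N_t(d)$
\STATE \textbf{Output:} $a_t=\frac1n\sum_{i=1}^n\phi(\ip{\tilde\lambda_t}{y_t(z_i)})\,q_t(z_i)+\zeta_t$
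\end{algorithmic}
\end{algorithm}

The first-order condition in Algorithm~\ref{alg:reweight} is
\begin{equation}\label{eq:kkt}
P_n\big[\phi(\ip{\lambda_t}{y_t})\,y_t\big]+\tau_t^2\lambda_t=s_t+b_t .
\end{equation}
This identity serves two purposes. It expresses $b_t$ as a function of $\lambda_t$, which gives the density of $\lambda_t$ and hence its privacy. It also says that the reweighted sample matches the sketch up to $b_t-\tau_t^2\lambda_t$, so accuracy reduces to a bound on $\|\lambda_t\|$.

\begin{theorem}\label{thm:reweight}
Assume \eqref{eq:n} and $d>m_t$, and put $\epsilon_t=48\ell\sqrt d/(n\tau_t)$. For every value of the preceding transcript, $\lambda_t$ is $(\epsilon_t,2e^{-\ell})$-DP in $S$. Given $\lambda_t$ as well, $a_t$ is $(\epsilon_t,e^{-\ell})$-DP in $S$.
\end{theorem}

Combining the two subroutines gives the overall guarantee.

\begin{theorem}\label{thm:privacy}
Under \eqref{eq:n}, the transcript of \texttt{CalMean} is $(\epsilon,4Te^{-\ell})$-DP. In particular, \texttt{CalMean} and \texttt{DPCal} are $(\epsilon,\delta)$-DP.
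\end{theorem}

\section{Convergence Analysis}\label{sec:convergence}

We begin with the accuracy of the query mechanism, which needs no assumption on the distribution or the analyst.

\begin{theorem}\label{thm:queries}
Suppose that the records are drawn independently from $P$ and that \eqref{eq:n} holds. With probability at least $1-\delta$, the answers of \texttt{CalMean} satisfy $\|a_t-Pq_t\|\le25\tau_t$ for all $t$.
\end{theorem}

The guarantee for \texttt{DPCal} uses the two standard assumptions of this literature, with $L,H,\Delta>0$.

\begin{assumption}\label{ass:smooth}
For all $z\in\mathcal Z$ and $x,x'\in\R^d$, we have $\|\nabla f(x;z)\|\le L$ and $\|\nabla f(x;z)-\nabla f(x';z)\|\le H\|x-x'\|$.
\end{assumption}

\begin{assumption}\label{ass:gap}
The initial point satisfies $F(x_0)-\inf_xF(x)\le\Delta$.
\end{assumption}

\begin{theorem}\label{thm:main}
The tolerances of \texttt{DPCal} satisfy
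\begin{equation}\label{eq:A}
A\le10^4(J+1)^2\Big(\frac{3L^2}{\alpha^2}+\frac{13\Delta HL}{\alpha^3}\Big).
\end{equation}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:gap} and condition \eqref{eq:n}, \texttt{DPCal} is $(\epsilon,\delta)$-DP and returns an $\alpha$-stationary point of $F$ with probability at least $1-\delta$. Consequently, for a given $n$ one can attain
\[
\alpha=\tilde O\left(\Big(\frac{\Delta HL}{n}\Big)^{1/3}+\frac L{\sqrt n}
+\Big(\frac{\sqrt{\Delta HLd}}{n\epsilon}\Big)^{2/3}+\frac{L\sqrt d}{n\epsilon}\right).
\]
\end{theorem}

The first two terms are the non-private rate of variance-reduced stochastic gradient descent \citep{fang}. The last two are the private empirical rate of \citet{arora}, including its dependence on $\Delta$, $H$ and $L$. The dependence on $\Delta$ also lets us apply the warm start of \citet{lowy}.

\begin{corollary}\label{cor:warm}
Suppose that Assumption~\ref{ass:smooth} holds and that $F$ has a global minimizer within a known distance $D$ of $x_0$. Treat $L,H,D$ as constants. There is an $(\epsilon,\delta)$-DP algorithm, running in exponential time on $3n$ records, whose output $\hat x$ satisfies
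\[
\|\nabla F(\hat x)\|=\tilde O\Big(\frac{d^{1/6}}{\sqrt n}+\frac{d^{2/3}}{n\epsilon}\Big)
\]
with probability at least $1-2\delta$.
\end{corollary}

The next statement follows from the standard fingerprinting argument \citep{buv,dssuv}. We include it to show what can and cannot be improved in Theorem~\ref{thm:queries}.

\begin{theorem}\label{thm:lower}
Let $\tau\le1/10$ and $\delta\le1/(48N)$. Suppose that an $(\epsilon,\delta)$-DP mechanism on $N$ records answers all $T$ queries within $\tau$ with probability at least $1-\tau^2$, for every distribution and every analyst. Then $N\ge\sqrt{Td}/(27\tau\epsilon)$.
\end{theorem}

With equal tolerances, \texttt{CalMean} is therefore optimal up to logarithmic factors whenever $d\ge T\epsilon^2/\tau^2$. The lower bound uses queries fixed in advance, so in this regime adaptivity costs only logarithmic factors.

\begin{remark}[Scope of the result]\label{rem:scope}
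Theorem~\ref{thm:lower} is a statement about queries and does not give a matching lower bound for stationarity. The lower bound for stationarity in \citet{arora} is of order $1/\sqrt n+\sqrt d/(n\epsilon)$. Our result removes the gap between the empirical and population upper bounds, and it does not determine whether their common exponent is optimal. In addition, \texttt{DPCal} runs in polynomial time, whereas the population algorithm behind \eqref{eq:old} runs in time linear in $n$.
\end{remark}

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\setcounter{lemma}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\begin{center}
{\Large\bf Supplementary Materials}
\end{center}

\noindent
Section~\ref{sec:s-privacy} proves the privacy results and Lemma~\ref{lem:gen}. Section~\ref{sec:s-accuracy} proves the accuracy of \texttt{CalMean}. Section~\ref{sec:s-conv} proves the convergence results and the lower bound. Section~\ref{sec:s-tech} states the published results that we use, apart from the usual Chernoff, Hoeffding and McDiarmid inequalities.

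\section{Proofs of Privacy Analysis}\label{sec:s-privacy}

Throughout this section we condition on the analyst's coins.

\subsection{Proof of Theorem~\ref{thm:reserve}: Privacy of the Reserve}

Fix a reserve index $i$, and condition on the batch assignments of all other indices. Let $Q_z$ be the law of the transcript when $z_i^\circ=z$, and let $Q$ be its law when index $i$ is left out of every batch.

\medskip\noindent\textbf{Step 1. Compute the likelihood ratio.}
Write $d_t=\min\{d,m_t\}$ and $\sigma_t=\tau_t/(2\sqrt{d_t\ell})$. Placing index $i$ in $B_t$ shifts the conditional mean of $s_t$ by $y_t(z)/(np_t)$. Every other element of the transcript keeps the same conditional law given the elements before it. Hence
\[
\Lambda:=\frac{dQ_z}{dQ}=\sum_tp_tM_t,\qquad
M_t=\exp\Big(\ip{c_t}{\gamma_t}-\frac{\|c_t\|^2}2\Big),\qquad
c_t=\frac{y_t(z)}{np_t\sigma_t}.
\]
Here $\gamma_t$ is $s_t$ minus its conditional mean under $Q$, divided by $\sigma_t$. Given the transcript before $s_t$, the vector $c_t$ is fixed and $\gamma_t$ is standard Gaussian under $Q$. Since $\sum_tp_t=1$, it follows that $\Lambda-1=\sum_tp_t(M_t-1)$ is a sum of martingale differences under $Q$.

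\medskip\noindent\textbf{Step 2. Bound its moments.}
We have $\|c_t\|\le\mu_t:=4\sqrt{d_t\ell}/(np_t\tau_t)$. The inequalities $d_t\le33\ell/\tau_t^2$ and $d_t\le d$ give, respectively,
\[
\mu_t\le\frac{23\ell A}{n}\le\frac1{\sqrt\ell},
\qquad
\sum_tp_t^2\mu_t^2\le\frac{16\,\ell dA}{n^2}.
\]
Apply Lemma~\ref{lem:moments}(b) conditionally on the past. Since $e^u-1\le2u$ on $[0,1]$, we obtain $\|M_t-1\|_{L^\ell(Q)}^2\le2\ell\mu_t^2$. Lemma~\ref{lem:moments}(a) and \eqref{eq:n} then give
\[
\|\Lambda-1\|_{L^\ell(Q)}^2\le\frac{32\,\ell^3dA}{n^2}\le\Big(\frac{\epsilon}{3e}\Big)^2 .
\]

\medskip\noindent\textbf{Step 3. Compare neighbors.}
Let $\rho=\epsilon/3$. Since $(u-\rho)_+\le\rho(u/\rho)^\ell$ for $u\ge0$, we have $\E_Q(|\Lambda-1|-\rho)_+\le e^{-\ell}/3$. Thus $|Q_z(E)-Q(E)|\le\rho Q(E)+e^{-\ell}/3$ for every event $E$ and every $z$. For any two values $z,z'$,
\[
Q_z(E)\le\frac{1+\rho}{1-\rho}\Big(Q_{z'}(E)+\frac{e^{-\ell}}3\Big)+\frac{e^{-\ell}}3
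\le e^\epsilon Q_{z'}(E)+e^{-\ell},
\]
because $(1+\rho)/(1-\rho)\le1+\epsilon\le2$. Averaging over the other assignments finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:reweight}: Privacy of \texttt{PrivateReweight}}

Steps 1 and 2 are the change-of-variables analysis for generalized linear losses \citep{cms,kst,redberg}. We use the standard fact that if $\log(dQ_1/dQ_2)\le\epsilon'$ with $Q_1$-probability at least $1-\delta'$, then $Q_1(E)\le e^{\epsilon'}Q_2(E)+\delta'$ for all $E$.

Fix the preceding transcript and drop the subscript $t$. Let $S'$ be obtained from $S$ by replacing $z$ with $z'$. Put
\[
\kappa=\frac{24\sqrt{d\ell}}{n\tau}\le1,\qquad
\sigma=\frac{\tau}{2\sqrt{m\ell}},\qquad
G_S(\lambda)=P_n[\phi(\ip\lambda y)y]+\tau^2\lambda-s,
\]
so that $\epsilon_t=2\kappa\sqrt\ell$. The map $G_S$ is the gradient of a smooth, strongly convex function, and so it is a diffeomorphism of $\R^m$. By \eqref{eq:kkt}, the minimizer has density $\nu(G_S(\lambda))\det\nabla G_S(\lambda)$, where $\nu$ is the density of $N(0,\sigma^2I_m)$.

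\medskip\noindent\textbf{Step 1. Compare the Jacobians.}
Both Jacobians consist of a common matrix $C\succeq\tau^2I$ plus a positive semidefinite matrix of rank at most one and norm at most $3/n$. Since $d>m\ge\tau^{-2}$,
\[
\log\frac{\det\nabla G_S(\lambda)}{\det\nabla G_{S'}(\lambda)}\le\frac3{n\tau^2}\le\frac\kappa8 .
\]

\medskip\noindent\textbf{Step 2. Compare the noise densities.}
Under $S$, write $G_S(\lambda)=\sigma\gamma$, where $\gamma$ is standard Gaussian, and let $v=G_{S'}(\lambda)-G_S(\lambda)$. The log ratio of the noise densities equals $\ip\gamma v/\sigma+\|v\|^2/(2\sigma^2)$.

Although $v$ depends on $\gamma$, it is a combination of the \emph{fixed} vectors $y(z)$ and $y(z')$ with coefficients of magnitude at most $3/n$. Thus $\|v\|\le12/n$, and with probability at least $1-2e^{-\ell}$,
\[
\ip\gamma v\le\frac3n\big(|\ip\gamma{y(z)}|+|\ip\gamma{y(z')}|\big)\le\frac{12\sqrt{2\ell}}n .
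\]
Here we used $\Pr(|N(0,1)|>u)\le e^{-u^2/2}$. Since $12/(n\sigma)\le\kappa$ and $\ell\ge4$, the total privacy loss on this event is at most $\kappa(\sqrt{2\ell}+\frac12+\frac18)\le\epsilon_t$.

\medskip\noindent\textbf{Step 3. Release the weighted mean.}
Now fix $\lambda$. Then $b=G_S(\lambda)$, and hence $\tilde\lambda$, are deterministic functions of $S$. The vector $P_n[\phi(\ip\lambda y)q]$ changes by at most $6/n$ between $S$ and $S'$. For either dataset,
\begin{equation}\label{eq:solver}
\big\|P_n[\phi(\ip{\tilde\lambda}y)q]-P_n[\phi(\ip\lambda y)q]\big\|\le\frac34\cdot2\cdot\frac1n=\frac3{2n}.
\end{equation}
So the mean of $a$ has sensitivity at most $9/n$, which is at most $\kappa$ times the standard deviation $\tau/(2\sqrt{d\ell})$ of the noise. With probability at least $1-e^{-\ell}$, the privacy loss is at most $\kappa\sqrt{2\ell}+\kappa^2/2\le\epsilon_t$. \qed

\subsection{Proof of Theorem~\ref{thm:privacy}: Overall Privacy}

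Theorem~\ref{thm:reserve} covers a change in $S^\circ$. For a change in $S$, condition on the batch assignment. The only steps that read $S$ are the at most $2T$ steps covered by Theorem~\ref{thm:reweight}. Their squared privacy parameters sum to
\[
V\le2\sum_t\epsilon_t^2=\frac{2\cdot48^2\,\ell^2dA}{n^2}.
\]
By \eqref{eq:n}, $\sqrt{2\ell V}\le\epsilon/2$, and therefore also $V/2\le\epsilon/2$. Lemma~\ref{lem:composition} shows that the transcript is $(\epsilon,(3T+1)e^{-\ell})$-DP in $S$. Finally, $(3T+1)e^{-\ell}\le4Te^{-\ell}\le\delta$, and \texttt{DPCal} accesses the data only through the answers of \texttt{CalMean}. \qed

\subsection{Proof of Lemma~\ref{lem:gen}: Multiplicative Generalization}

Let $z'\sim P$ be independent of the data, and let $h^{(i)}$ be the output when $z_i$ is replaced by $z'$. Condition on all records and integrate the privacy inequality for the events $\{h(z')>u\}$ over $u\in[0,2]$. This gives
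\[
\E[Ph]=\E[h(z')]\le e^\epsilon\,\E[h^{(i)}(z')]+2\delta'=e^\epsilon\,\E[h(z_i)]+2\delta',
\]
where the last equality exchanges $z_i$ and $z'$. Average over $i$ and use $e^\epsilon\le3$. \qed

\section{Proof of Theorem~\ref{thm:queries}: Accuracy Analysis}\label{sec:s-accuracy}

We fix a round and drop the subscript $t$. Condition \eqref{eq:n} is assumed throughout.

\subsection{Overview of Key Lemmas}

The first lemma controls the fresh batch and the noise.

\begin{lemma}\label{lem:fresh}
A vector drawn from $\mathcal N_t(k)$ has norm at most $\tau$ with probability at least $1-e^{-\ell}$. Moreover, $\|s-Py\|\le2\tau$ with probability at least $1-4e^{-\ell}$.
\end{lemma}

The second lemma is the central step. It shows that calibration succeeds even though the query depends on $S$. Let $w(z)=\phi(\ip\lambda{y(z)})$.

\begin{lemma}\label{lem:calibration}
If $d>m$, then $\|P_n[wy]-Py\|\le7\tau$ with probability at least $1-(5+51T/\tau)e^{-\ell}$.
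\end{lemma}

The third lemma passes from the sketch to the full space. It is uniform over the weights, which is necessary because $w$ depends on $\Pi$.

\begin{lemma}\label{lem:lift}
If $d>m$, then with probability at least $1-3e^{-\ell}$, every function $\omega:\mathcal Z\to[0,3]$ satisfies
\[
\|P_n[\omega q]-Pq\|\le2\,\|P_n[\omega y]-Py\|+9\tau .
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:queries}}

If $d\le m$, then $y=q$ and $a=s$, so Lemma~\ref{lem:fresh} applies directly. If $d>m$, Lemmas~\ref{lem:calibration} and~\ref{lem:lift} give $\|P_n[wq]-Pq\|\le23\tau$. By \eqref{eq:solver}, the solver adds an error of at most $3/(2n)\le\tau$, and by Lemma~\ref{lem:fresh} the noise $\zeta$ adds at most $\tau$. In both cases,
\[
\Pr\big(\|a_t-Pq_t\|>25\tau_t\big)\le\Big(9+\frac{51T}{\tau_t}\Big)e^{-\ell}\le\frac{60T}{\tau_t}e^{-\ell}.
\]
Since $T\le A$ and $\sum_t\tau_t^{-1}\le A$, the sum over all rounds is at most $60A^2e^{-\ell}=\delta$. \qed

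\subsection{Proofs of the Key Lemmas}

\subsubsection{Proof of Lemma~\ref{lem:fresh}}

By Lemma~\ref{lem:gauss}(a), a standard Gaussian vector in $\R^k$ has norm at most $\sqrt k+\sqrt{2\ell}\le2\sqrt{k\ell}$ with probability at least $1-e^{-\ell}$. This proves the first claim.

The size $|B|$ is binomial with mean $np\ge400\ell/\tau^2$. By Chernoff's inequality, $\big||B|/(np)-1\big|\le\tau/10$ with probability at least $1-2e^{-\ell}$. Condition on a batch assignment with this property. No earlier round has used the records in $B$, so they are independent draws from $P$ and are independent of the function $y$.

Given $y$, the variable $\|\sum_{i\in B}(y(z_i^\circ)-Py)\|$ has mean at most $2\sqrt{|B|}$, and it changes by at most $4$ when one record changes. By McDiarmid's inequality, it is at most $2\sqrt{|B|}(1+\sqrt{2\ell})\le4\sqrt{|B|\ell}$ with probability at least $1-e^{-\ell}$. If also $\|\xi\|\le\tau$, then
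\[
\|s-Py\|\le4\sqrt{\frac{1.1\,\ell}{np}}+2\cdot\frac\tau{10}+\tau\le2\tau .
\]
The failure probabilities sum to $4e^{-\ell}$. \qed

\subsubsection{Proof of Lemma~\ref{lem:calibration}}

Let $r=s+b-Py$, and define the events $\mathcal G=\{\|r\|\le3\tau\}$ and $\mathcal B=\{\|\lambda\|>4/\tau\}$. By Lemma~\ref{lem:fresh}, $\Pr(\mathcal G^c)\le5e^{-\ell}$. Equation~\eqref{eq:kkt} reads
\begin{equation}\label{eq:residual}
P_n[wy]-Py=r-\tau^2\lambda .
\end{equation}
On $\mathcal G\setminus\mathcal B$ the right side has norm at most $7\tau$. It remains to bound $\Pr(\mathcal G\cap\mathcal B)$.

\medskip\noindent\textbf{Step 1. Build a test function from the multiplier.}
On $\mathcal B$, let $u=\lambda/\|\lambda\|$ and $h(z)=\ip u{y(z)}_+$. Outside $\mathcal B$, let $h=0$. The function $h$ takes values in $[0,2]$ and is determined by the transcript. Theorem~\ref{thm:privacy} and Lemma~\ref{lem:gen} therefore give
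\begin{equation}\label{eq:upper}
\E[Ph-3P_nh]\le8Te^{-\ell}.
\end{equation}

\medskip\noindent\textbf{Step 2. Show that a large multiplier exposes overfitting.}
For every real $v$,
\[
v\,\phi(v)=3v_+-\frac{3|v|}{1+e^{|v|}}\ge3v_+-1,
\]
because $1+e^x-3x\ge4-3\log3>0$ for all $x$. On $\mathcal B$, apply this with $v=\ip\lambda{y(z_i)}$, average over $i$, and divide by $\|\lambda\|$. We obtain
\[
\ip u{P_n[wy]}\ge3P_nh-\frac1{\|\lambda\|}.
\]
Also $\ip u{Py}\le Ph$. Taking the inner product of \eqref{eq:residual} with $u$ shows that, on $\mathcal G\cap\mathcal B$,
\[
Ph-3P_nh\ge\tau^2\|\lambda\|-\|r\|-\frac1{\|\lambda\|}\ge4\tau-3\tau-\frac\tau4=\frac{3\tau}4 .
\]

\medskip\noindent\textbf{Step 3. Combine the two bounds.}
The variable $Ph-3P_nh$ vanishes outside $\mathcal B$ and is always at least $-6$. Hence \eqref{eq:upper} implies
\[
\frac{3\tau}4\Pr(\mathcal G\cap\mathcal B)\le8Te^{-\ell}+6\Pr(\mathcal G^c)\le38Te^{-\ell}.
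\]
Therefore $\Pr(\mathcal G\cap\mathcal B)\le51Te^{-\ell}/\tau$. \qed

\subsubsection{Proof of Lemma~\ref{lem:lift}}

Condition on $S$ and $q$, which are jointly independent of $\Pi$. Define
\[
U=\Big[\frac{q(z_1)}{\sqrt n},\dots,\frac{q(z_n)}{\sqrt n},\,Pq\Big]\in\R^{d\times(n+1)},
\qquad\text{so that }\|U\|_F^2\le2 .
\]
For each $\omega$, the error $v=P_n[\omega q]-Pq$ equals $Uc$, where $c=(\omega(z_1)/\sqrt n,\dots,\omega(z_n)/\sqrt n,-1)$ has norm at most $\sqrt{10}$.

\medskip\noindent\textbf{Step 1. Separate the long and short axes.}
Let $k=\lfloor m/16\rfloor$, and let $\mathcal V$ be the span of the top $k$ eigenvectors of $UU^\top$. Let $U_2$ be obtained by projecting the columns of $U$ onto $\mathcal V^\perp$. With $\beta=\sqrt{32/m}\le\tau/2$, we have $\|U_2\|\le\sqrt{2/(k+1)}\le\beta$.

Apply Lemma~\ref{lem:gauss}(b) and (c) with $u=\sqrt m/4$. With probability at least $1-2e^{-m/32}\ge1-2e^{-\ell}$,
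\[
\|\Pi x\|\ge\frac{\|x\|}2\quad\text{for all }x\in\mathcal V,
\qquad
\|\Pi U_2\|\le\frac54\beta+\sqrt{\frac2m}=\frac32\beta .
\]
On this event, write $v=v_1+v_2$ with $v_1\in\mathcal V$ and $v_2=U_2c$. Simultaneously for all $\omega$,
\begin{equation}\label{eq:lift}
\|v\|\le2\|\Pi v\|+2\|\Pi v_2\|+\|v_2\|\le2\|\Pi v\|+4\sqrt{10}\,\beta\le2\|\Pi v\|+7\tau .
\end{equation}

\medskip\noindent\textbf{Step 2. Control the clipping.}
Let $\chi(z)=\|\Pi q(z)-y(z)\|=(\|\Pi q(z)\|-2)_+$. For a fixed $z$, Lemma~\ref{lem:gauss}(a) gives $\Pr(\|\Pi q(z)\|>1+u)\le e^{-mu^2/2}$. Hence
\[
\E_\Pi\chi(z)\le\int_1^\infty e^{-mu^2/2}\,du\le\frac{e^{-m/2}}m .
\]
By Markov's inequality, $3P_n\chi+P\chi\le\tau$ except with probability at most $4e^{-m/2}/(m\tau)\le e^{-\ell}$. On that event, $\|\Pi v\|\le\|P_n[\omega y]-Py\|+\tau$ for all $\omega$. Substituting this into \eqref{eq:lift} proves the lemma. \qed

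\section{Proofs of Convergence Analysis}\label{sec:s-conv}

\subsection{Proof of Theorem~\ref{thm:main}: Population Stationarity}

Privacy follows from Theorem~\ref{thm:privacy}.

\medskip\noindent\textbf{Step 1. Bound the total cost of the queries.}
We have $L/\alpha\le2^J<2L/\alpha$, so there are at most $1+T\alpha/L$ anchors. For each $j<J$, at most $T/2^j$ of the other rounds have scale $2^j\alpha/4$. Therefore
\[
\sum_tR_t^2\le L^2+T\alpha L+\frac{T2^J\alpha^2}{16}
\le L^2+\frac98T\alpha L
\le3L^2+\frac{13\Delta HL}\alpha ,
\]
where the last step uses $T\le1+11\Delta H/\alpha^2$ and $\alpha\le L$. Since $A=10^4(J+1)^2\alpha^{-2}\sum_tR_t^2$, this proves \eqref{eq:A}.

\medskip\noindent\textbf{Step 2. Bound the gradient errors.}
If $\pi(t)=t-2^j$, then $H\|x_t-x_{\pi(t)}\|\le2^jH\eta=R_t$. By Assumption~\ref{ass:smooth}, the clipping in Algorithm~\ref{alg:main} is never active, and $\nabla F(x)=\E_z\nabla f(x;z)$.

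Work on the event of Theorem~\ref{thm:queries}. Each vector $R_ta_t$ estimates the corresponding population gradient, or gradient difference, within $25\tau_tR_t=\alpha/(4(J+1))$. Passing to the parent clears one of the lowest $J$ binary digits of $t$, so an anchor is reached after at most $J$ such moves. Telescoping gives $\|g_t-\nabla F(x_t)\|\le\alpha/4$ in every executed round.

\medskip\noindent\textbf{Step 3. Apply the descent inequality.}
If the algorithm returns $x_t$ from within the loop, then $\|\nabla F(x_t)\|\le\alpha$. In every other round $\|g_t\|>3\alpha/4$, and smoothness gives
\[
F(x_{t+1})\le F(x_t)-\eta\Big(\|g_t\|-\frac\alpha4\Big)+\frac{H\eta^2}2<F(x_t)-\frac{3\alpha^2}{32H}.
\]
Since $3T\alpha^2/(32H)>\Delta$, Assumption~\ref{ass:gap} rules out $T$ such rounds. The algorithm therefore returns an $\alpha$-stationary point.

\medskip\noindent\textbf{Step 4. Solve for the rate.}
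By \eqref{eq:A}, condition \eqref{eq:n} holds once $n$ exceeds a polylogarithmic factor times
\[
\frac{\Delta HL}{\alpha^3}+\frac{L^2}{\alpha^2}+\frac{\sqrt{\Delta HLd}}{\alpha^{3/2}\epsilon}+\frac{L\sqrt d}{\alpha\epsilon}.
\]
Solving each term for $\alpha$ gives the stated rate. If the resulting $\alpha$ exceeds $L$, then $x_0$ is already $\alpha$-stationary. \qed

\medskip
The algorithm evaluates $O(nT)$ gradients. The objective in Algorithm~\ref{alg:reweight} is $4$-smooth and $\tau_t^2$-strongly convex. Gradient descent from the origin, stopped when the gradient norm is at most $\tau_t^2/n$, is thus a valid solver and takes $\tilde O(\tau_t^{-2})$ iterations in expectation. The expected number of arithmetic operations is polynomial in $n$ and $d$.

\subsection{Proof of Corollary~\ref{cor:warm}: Warm Start}

Take a $(D/n)$-net of the ball of radius $D$ around $x_0$ with at most $(3n)^d$ points. Score each net point $x$ by the average of $f(x;z)-f(x_0;z)\in[-LD,LD]$ over the first $n$ records, and put $k=d\log(3n)+\log(4/\delta)$. By Hoeffding's inequality, all scores are within $LD\sqrt{2k/n}$ of their means with probability at least $1-\delta/2$.

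The scores have sensitivity $2LD/n$. By Lemma~\ref{lem:em}, we can select $x_0'$ under $(\epsilon,0)$-DP so that, with probability at least $1-\delta$,
\[
F(x_0')-\inf F\le\Delta':=LD\Big(\frac1n+2\sqrt{\frac{2k}n}+\frac{4k}{n\epsilon}\Big).
\]
Run \texttt{DPCal} from $x_0'$ with parameter $\Delta'$ on the other $2n$ records. The two stages use disjoint records, so their combination is $(\epsilon,\delta)$-DP.

Let $X=d^{1/6}/\sqrt n$ and $Y=d^{2/3}/(n\epsilon)$. Then
\[
\frac{\Delta'}n=\tilde O(X^3+X^2Y),\qquad
\frac{\Delta'd}{(n\epsilon)^2}=\tilde O(XY^2+Y^3).
\]
Every term in the rate of Theorem~\ref{thm:main} is therefore $\tilde O(X+Y)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}: Lower Bound for Queries}

Let $k=Td$. Draw $\theta$ uniformly from $[-1,1]^k$, and let the records $z_1,\dots,z_N\in\{\pm1\}^k$ have independent coordinates with mean $\theta$. Let $q_t(z)$ be the $t$-th block of $d$ coordinates of $z$, divided by $\sqrt d$. Rescale the answers, concatenate them and project onto the cube. This gives a private estimator $\hat\theta$ with $\E\|\hat\theta-\theta\|^2\le k\tau^2+4k\tau^2=5k\tau^2$. Put $X_i=\ip{\hat\theta-\theta}{z_i-\theta}$.

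\medskip\noindent\textbf{Step 1. Accuracy forces correlation.}
Differentiating the likelihood and then integrating by parts in each $\theta_j$ gives
\[
\sum_i\E X_i=\sum_j\E\Big[(1-\theta_j^2)\,\partial_{\theta_j}\E[\hat\theta_j\mid\theta]\Big]
=2\,\E\ip\theta{\hat\theta}
\ge\frac{2k}3-2\sqrt{\frac k3}\sqrt{5k\tau^2}\ge\frac k3 .
\]

\medskip\noindent\textbf{Step 2. Privacy limits correlation.}
Define $X_i'$ as $X_i$, but with the estimator computed after replacing $z_i$ by a conditionally independent copy. Then $\E X_i'=0$ and $\E|X_i'|\le\tau\sqrt{5k}$, and both $X_i$ and $X_i'$ are at most $4k$ in magnitude. Applying the privacy inequality to their positive and negative parts yields
\[
\E X_i\le\frac{e^\epsilon-e^{-\epsilon}}2\,\E|X_i'|+8k\delta\le2\epsilon\tau\sqrt{5k}+\frac k{6N}.
\]
Together, the two steps give $2N\epsilon\tau\sqrt{5k}\ge k/6$, and hence $N\ge\sqrt k/(27\tau\epsilon)$. \qed

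\section{Technical Lemmas}\label{sec:s-tech}

\begin{lemma}[Gaussian estimates; \citealp{ds,hmt}]\label{lem:gauss}
Let $u\ge0$. Each of the following holds with probability at least $1-e^{-u^2/2}$.
\begin{enumerate}
\item[(a)] If $\gamma$ is a standard Gaussian vector and $\psi$ is $1$-Lipschitz, then $\psi(\gamma)\le\E\psi(\gamma)+u$.
\item[(b)] If $G\in\R^{m\times k}$ has independent standard Gaussian entries and $k\le m$, then its smallest singular value is at least $\sqrt m-\sqrt k-u$.
\item[(c)] If $G\in\R^{m\times d}$ has independent standard Gaussian entries and $U$ is a fixed matrix with $d$ rows, then $\|GU\|\le(\sqrt m+u)\|U\|+\|U\|_F$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Moment inequalities]\label{lem:moments}
Let $r\ge2$.
\begin{enumerate}
\item[(a)] \citep{rio} Martingale differences $D_t$ satisfy $\|\sum_tD_t\|_{L^r}^2\le(r-1)\sum_t\|D_t\|_{L^r}^2$.
\item[(b)] If $\gamma$ is a standard Gaussian vector and $M_c=\exp(\ip c\gamma-\|c\|^2/2)$, then $\|M_c-1\|_{L^r}^2\le e^{(r-1)\|c\|^2}-1$.
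\end{enumerate}
\end{lemma}

\begin{proof}[Proof of (b)]
Let $\rho=(r-1)^{-1/2}$. By hypercontractivity \citep{nelson}, the Gaussian noise operator with correlation $\rho$ is a contraction from $L^2$ to $L^r$. It maps $M_{c/\rho}-1$ to $M_c-1$, and $\|M_{c/\rho}-1\|_{L^2}^2=e^{\|c\|^2/\rho^2}-1$.
\end{proof}

\begin{lemma}[Composition; \citealp{kov}]\label{lem:composition}
Consider an adaptive composition of $(\epsilon_j,\delta_j)$-DP mechanisms whose parameters are fixed in advance, and let $V=\sum_j\epsilon_j^2$. For every $\ell>0$, the composition is $\big(V/2+\sqrt{2\ell V},\ e^{-\ell}+\sum_j\delta_j\big)$-DP.
\end{lemma}

\begin{lemma}[Exponential mechanism; \citealp{mt}]\label{lem:em}
Given $M$ candidates whose scores have sensitivity $\varsigma$, an $(\epsilon,0)$-DP algorithm can select a candidate whose score exceeds the minimum by at most $2\varsigma\log(M/\beta)/\epsilon$ with probability at least $1-\beta$.
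\end{lemma}

\end{document}
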